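# Tight Total Variation Bounds for i.i.d. Samples under Relative Entropy and Higher-Order $f$-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest total variation distance between the product measures $P^n$ and $Q^n$ subject to $D_f(P\|Q)\le\delta$, for every $n$ and every $\delta>0$, when $f$ is smooth and $tf''(t)$ is non-decreasing. This covers the relative entropy, the chi-squared divergence, and the Rényi divergences of finite order above 1. The maximum is attained by two Bernoulli distributions, with the test that checks whether all observations equal 1. The same construction minimizes the Bayesian error probability when the prior probability of $P$ is at least $\frac12$. For the relative entropy the solution is explicit, and it extends the best possible Pinsker inequality from one observation to $n$. When $f''$ is non-decreasing, the corresponding Neyman–Pearson problem is also solved for type I errors up to $\frac12$. The proofs rely on a recent theorem of Lebedev on the degrees of uniform hypergraphs.

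## I. Introduction

Many impossibility results in statistics and information theory bound the distance between $P^n$ and $Q^n$ by a divergence between $P$ and $Q$ (see, e.g., [2, Chapter 2]). One usually computes the divergence of the products and then applies an inequality that holds for all pairs of measures, such as Pinsker's inequality or the Bretagnolle–Huber inequality [3]. Sason [1] extended the latter to the $E_\gamma$ divergence and the DeGroot statistical information, and applied the resulting bounds to Bayesian testing of Poisson distributions.

An inequality that holds for all pairs cannot exploit the fact that the observations are i.i.d. This paper asks for the best bound that does. Earlier work related to this question includes:

1. Tight bounds for one observation. Vajda's problem [4] of minimizing the relative entropy at a given total variation distance was solved in [5], and general $f$-divergences are treated in [6]–[8].
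2. Bounds for product measures, including sample complexity up to constant factors [10], comparison inequalities [11], and finite-sample bounds in terms of Rényi divergences [12].
3. The optimal composition theorem of differential privacy [13]. It is exact for every $n$, because one pair dominates all feasible pairs in the Blackwell order. A relative entropy constraint admits no such pair.
4. Extremal problems for i.i.d. sums with a given mean [16] or a given mean and variance [17], and for the degrees of graphs and hypergraphs [14], [15].

For $n=1$, data processing reduces the problem to a binary alphabet. For $n\ge2$ it does not, since a test may use every value of the likelihood ratio of each observation, and the problem is not convex.

Section II gives the notation and states Lebedev's theorem [15], which is the only non-classical result that we use. The new results are organized as follows.

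Section III proves an inequality for products of i.i.d. positive random variables. Lebedev's theorem controls the response of a test to an infinitesimal change of the sampling distribution. The work in this section turns that local information into a bound which stays tight for distributions that are far apart.

Section IV contains the main result. If $tf''(t)$ is non-decreasing, then
$$\max_{D_f(P\|Q)\le\delta}\tfrac12|P^n-Q^n|=\max_{d_f(u\|v)\le\delta}(u^n-v^n),$$
where $d_f$ is the binary $f$-divergence. A similar formula gives the largest DeGroot statistical information when $P$ has prior probability at least $\frac12$. We derive explicit tight inequalities for the relative entropy, both for $n$ observations and for Poisson processes.

Section V treats Neyman–Pearson testing when $f''$ is non-decreasing and the type I error is at most $\frac12$.

## II. Preliminaries and Notation

Logarithms are natural. The probability measures $P$ and $Q$ are defined on an arbitrary measurable space $\mathcal A$, with densities $p$ and $q$ with respect to a dominating measure. A *test* is a measurable function $\varphi\colon\mathcal A^n\to[0,1]$, which gives the probability of deciding in favor of $P$. Its expectations are denoted by $P^n[\varphi]$ and $Q^n[\varphi]$. The symbol $\mathbb E$ refers to i.i.d. observations $X_1,\dots,X_n\sim P$. For a function $Y$ on $\mathcal A$, we write $Y_i:=Y(X_i)$.

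**Definition 1.** For a convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q):=\int qf(p/q)$, with the usual conventions where a density vanishes. Let
$$d_f(u\|v):=vf\Bigl(\frac uv\Bigr)+(1-v)f\Bigl(\frac{1-u}{1-v}\Bigr)$$
be its value for Bernoulli distributions with parameters $u$ and $v$.

The function $d_f$ is lower semicontinuous on $[0,1]^2$. The choice $f(t)=t\log t$ gives the relative entropy $D$ and its binary version $d$. The conjugate $f^*(s):=sf(1/s)$ satisfies $D_f(P\|Q)=D_{f^*}(Q\|P)$.

**Definition 2.** The class $\mathcal C_1$ consists of the non-affine, twice continuously differentiable $f$ in Definition 1 for which $tf''(t)$ is non-decreasing. The subclass $\mathcal C_2$ consists of those for which $f''$ is non-decreasing.

The class $\mathcal C_1$ contains $t\log t$. It also contains $(t^\alpha-1)/(\alpha-1)$ for $\alpha>1$, which belongs to $\mathcal C_2$ for $\alpha\ge2$. The corresponding Hellinger divergence is an increasing function of the Rényi divergence of order $\alpha$, so Rényi constraints are included.

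If $f\in\mathcal C_1$, then $f(0)<\infty$, and $f(t)$ exceeds a positive multiple of $t\log t$ for large $t$. Hence $D_f(P\|Q)<\infty$ implies $P\ll Q$ and $D(P\|Q)<\infty$.

We use the following measures of distinguishability (see [1, Section II]).

1. *$E_\gamma$ divergence:* for $\gamma\ge1$,
$$E_\gamma(Q^n\|P^n)=\max_\varphi\bigl\{1-Q^n[\varphi]-\gamma(1-P^n[\varphi])\bigr\}.\tag{1}$$
2. *Total variation distance:* $|P^n-Q^n|=2E_1(Q^n\|P^n)$.
3. *DeGroot statistical information:* $\mathcal I_\omega(P^n\|Q^n)=\min\{\omega,1-\omega\}-\mathsf e_\omega(P^n,Q^n)$. Here $\omega$ is the prior probability of $P$, and the Bayesian error probability is
$$\mathsf e_\omega(P^n,Q^n):=\min_\varphi\bigl\{\omega(1-P^n[\varphi])+(1-\omega)Q^n[\varphi]\bigr\}.\tag{2}$$

For $n\ge2$, put $J(a):=a^{2-1/n}-a^2$. The function $J(a)-J(1-a)$ is strictly concave on $[\frac12,1]$ and vanishes at both endpoints. Therefore
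$$J(a)>J(1-a),\qquad \tfrac12<a<1.\tag{3}$$

**Proposition 1** (Lebedev [15, Theorem 1.1 and the proof of Corollary 1.2]). *Fix $n\ge2$. Suppose that an $n$-uniform hypergraph on $N$ vertices has $a\binom Nn$ edges, and that vertex $j$ has degree $a_j\binom{N-1}{n-1}$. Then, as $N\to\infty$ and uniformly in $a$,*
$$\frac1N\sum_{j=1}^N(a_j-a)^2\le\max\{J(a),J(1-a)\}+O(1/N).$$

The case $n=2$ is due to Ahlswede and Katona [14]. The general proof in the preprint [15] is computer-assisted, and its author reports a formalization in Lean.

## III. An Inequality for Products of i.i.d. Random Variables

We begin with the consequence of Proposition 1 that is needed. It is a mean–variance bound for i.i.d. sums, of the kind studied in [17], written in a homogeneous form.

**Lemma 1.** *Let $n\ge2$, let $\varphi$ be a test, and let $\mathbb E[Y^2]<\infty$. If $\mathbb E[\varphi]\ge\frac12$ or $\mathbb E[Y]\ge1-\frac1{2n}$, then*
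$$\mathbb E\Bigl[\varphi\Bigl(1-2\sum_{i=1}^n(1-Y_i)\Bigr)\Bigr]\le\bigl(\mathbb E[Y^2]\bigr)^n.\tag{4}$$

*Proof.* Let $a:=\mathbb E[\varphi]$ and $\bar a:=\max\{a,1-a\}$. We first show that
$$\operatorname{Cov}\Bigl(\varphi,\sum_iY_i\Bigr)\le n\sqrt{\operatorname{Var}(Y)\,J(\bar a)}.\tag{5}$$
By approximation in $L^2$, we may assume that $Y$ takes finitely many values. By conditioning and averaging over permutations, we may assume that $\varphi$ is a symmetric function of $Y_1,\dots,Y_n$.

Label $N$ vertices by values of $Y$, with frequencies that converge to the law of $Y$. Include each $n$-set independently, with probability equal to the value of $\varphi$ at its labels. By Hoeffding's inequality and a union bound, with probability tending to 1, every vertex with label $y$ has normalized degree $\mathbb E[\varphi\,|\,Y_1=y]+o(1)$. Proposition 1 and (3) then give $\operatorname{Var}(\mathbb E[\varphi\,|\,Y_1])\le J(\bar a)$. The Cauchy–Schwarz inequality yields (5).

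Under either hypothesis, $a\,(1-2n+2n\mathbb E[Y])\le\bar a\,(1-2n+2n\mathbb E[Y])$. By (5), the left side of (4) is thus at most
$$\begin{aligned}
(1-2n)\bar a+2n\Bigl(\bar a\,\mathbb E[Y]+\sqrt{J(\bar a)\operatorname{Var}(Y)}\Bigr)
&\le(1-2n)\bar a+2n\,\bar a^{\,1-\frac1{2n}}\sqrt{\mathbb E[Y^2]}\\
&\le\bigl(\mathbb E[Y^2]\bigr)^n,
\end{aligned}$$
where the first step is the Cauchy–Schwarz inequality in $\mathbb R^2$, and the second is the arithmetic-geometric mean inequality. ∎

The next lemma is a criterion for functional domination, in the spirit of [9, Section III].

**Lemma 2.** *Let $\ell>1$. Let $\Phi$ and $g$ be twice continuously differentiable on $(0,\ell]$, with $\Phi(1)=g(1)$, $\Phi'(1)=g'(1)$ and $\Phi(\ell)\ge g(\ell)$. Suppose that, for some $m$, $x^m\Phi''(x)$ is non-increasing and $x^mg''(x)$ is non-decreasing. Then $\Phi\ge g$ on $(0,\ell]$, and $\Phi''(1)\ge g''(1)$.*

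*Proof.* Let $\Delta:=\Phi-g$, so that $x^m\Delta''(x)$ is non-increasing. If $\Delta''(1)<0$, then $\Delta$ is strictly concave on $[1,\ell]$ and $\Delta(\ell)<0$, a contradiction.

Hence $\Delta''(1)\ge0$, and there is $x_0\in[1,\ell]$ such that $\Delta$ is convex on $(0,x_0]$ and concave on $[x_0,\ell]$. On the first interval, $\Delta\ge0$ because $\Delta(1)=\Delta'(1)=0$. On the second, $\Delta\ge0$ because this holds at both endpoints. ∎

**Definition 3.** For $\rho>1$, a function $\Phi\colon(0,\infty)\to[0,\infty)$ is *$\rho$-admissible* if it is convex and twice continuously differentiable, $\Phi(1)=1$, and $\Phi'(1)=-1/(\rho-1)$.

Given $\rho>1$, set
$$c:=\rho-1,\qquad r:=\sqrt\rho,\qquad k:=r-1,$$
and define, for $0<z\le r$,
$$h(z):=2r\Bigl(1-\frac1z\Bigr),\qquad\Lambda(z):=z^2e^{h(z)}.$$
The function $\Lambda$ is an increasing bijection from $(0,r]$ onto $(0,\Lambda(r)]$, and $\Lambda(1)=1$.

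**Lemma 3.** *Let $n\ge2$, and let $\Phi$ be $\rho$-admissible with $x^2\Phi''(x)$ non-increasing. There is $\beta>0$ such that, for all $z\in(0,r]$,*
$$\Phi(\Lambda(z))\ge\Bigl(\frac{r-z}k\Bigr)^2,\tag{6}$$
$$\Lambda(z)+c\,\Phi(\Lambda(z))-c\Bigl(\frac{r-z}k\Bigr)^2\ge\rho^{1/n}+\beta z^2\Bigl(h(z)-\frac kn\Bigr).\tag{7}$$

*Proof.* See the Appendix. ∎

We can now state the main result of this section.

**Theorem 1.** *Let $\Phi$ be $\rho$-admissible, let $L$ be a positive integrable function, and let $\varphi$ be a test. The inequality*
$$\mathbb E\Bigl[\varphi\Bigl(\rho-\prod_{i=1}^nL_i\Bigr)\Bigr]\le(\rho-1)\bigl(\mathbb E[\Phi(L)]\bigr)^n\tag{8}$$
*holds in each of the following cases:*

a) *$x^2\Phi''(x)$ is non-increasing and $(\mathbb E[L])^n\le\rho$;*

b) *$x^3\Phi''(x)$ is non-increasing and $\mathbb E[\varphi]\ge\frac12$.*

*Proof.* Convexity gives $c\,\Phi(x)\ge(\rho-x)^+$, which settles $n=1$. Let $n\ge2$, and assume that $U:=\mathbb E[\Phi(L)]$ is finite.

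a) *Step 1: choice of an intermediate point.* For $\tau\in[1,r]$, define the bounded functions
$$V:=\Lambda^{-1}\bigl(\min\{L,\Lambda(\tau)\}\bigr),\qquad Y:=\frac{r-V}k.$$
They satisfy
$$L\ge\Lambda(V),\qquad h(V)=2k\Bigl(1-\frac YV\Bigr).\tag{9}$$
We claim that $\tau$ can be chosen so that
$$\mathbb E[Y^2]\le U\qquad\text{and}\qquad(2n-1)\,\mathbb E[V^2]\le2n\,\mathbb E[VY].\tag{10}$$

For $\tau=1$ we have $V\le1\le Y$, so the second condition holds. If the first holds too, we take $\tau=1$. Otherwise $\mathbb E[Y^2]>U$ at $\tau=1$, whereas (6) and $\Phi\ge0$ give $\mathbb E[Y^2]\le U$ at $\tau=r$. By continuity, we can then choose $\tau$ with $\mathbb E[Y^2]=U$.

In this second case, let $\Theta(x):=x+c\,\Phi(x)$. This function is convex with $\Theta'(1)=0$. At each point either $L=\Lambda(V)$ or $L>\Lambda(V)\ge1$, so $\Theta(L)\ge\Theta(\Lambda(V))$. Consequently,
$$\begin{aligned}
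\rho^{1/n}\ge\mathbb E[L]&=\mathbb E[\Theta(L)]-c\,\mathbb E[Y^2]\\
&\ge\mathbb E\bigl[\Theta(\Lambda(V))-cY^2\bigr]\\
&\ge\rho^{1/n}+\beta\,\mathbb E\Bigl[V^2\Bigl(h(V)-\frac kn\Bigr)\Bigr],
\end{aligned}$$
where the equality uses $\mathbb E[Y^2]=U$, and the last inequality is (7). By the identity in (9), this proves the second condition in (10).

*Step 2: a differential inequality along a segment.* For a bounded positive function $W$, let
$$F(W):=\mathbb E\Bigl[\varphi\prod_iW_i^2\Bigr],\qquad
G(W):=\mathbb E\Bigl[\varphi\prod_iW_i^2\cdot2\sum_j\Bigl(1-\frac{Y_j}{W_j}\Bigr)\Bigr].$$
Apply Lemma 1 to the function $Y/W$ under the probability measure $W^2\,\mathrm dP/\mathbb E[W^2]$, and multiply by $(\mathbb E[W^2])^n$. Since $\mathbb E[Y^2]\le U$, we obtain
$$G(W)\ge F(W)-U^n\qquad\text{whenever}\qquad(2n-1)\,\mathbb E[W^2]\le2n\,\mathbb E[WY].\tag{11}$$

Let $W_t:=Y+t(1-Y)$, so that $W_0=Y$, $W_1=1$ and $W_r=V$. The condition in (11) defines a convex subset of $L^2(P)$. This set contains $Y$, and it contains $V$ by (10). It therefore contains $W_t$ for all $t\in[1,r]$, and these functions are positive.

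Since $t\,\frac{\mathrm d}{\mathrm dt}W_t=W_t-Y$, it follows that
$$t\,\frac{\mathrm d}{\mathrm dt}F(W_t)=G(W_t)\ge F(W_t)-U^n,\qquad 1\le t\le r.$$
Thus $(F(W_t)-U^n)/t$ is non-decreasing, which gives
$$F(V)-U^n\ge r\,\bigl(\mathbb E[\varphi]-U^n\bigr).\tag{12}$$

*Step 3: from the intermediate point to $L$.* We have
$$\begin{aligned}
\mathbb E\Bigl[\varphi\prod_iL_i\Bigr]-U^n&\ge F(V)+k\,G(V)-U^n\\
&\ge r\,\bigl(F(V)-U^n\bigr)\\
&\ge\rho\,\bigl(\mathbb E[\varphi]-U^n\bigr),
\end{aligned}$$
where the first inequality follows from (9) and $e^x\ge1+x$, the second from (11), and the third from (12). Rearranging gives (8).

b) Let $g(x):=\bigl(1-\frac{\log x}{2c}\bigr)^2$ on $(0,e^{2c}]$. Then $g(1)=1$, $g'(1)=-1/c$ and $g(e^{2c})=0$. Moreover,
$$x^3g''(x)=\frac{x\,(1+2c-\log x)}{2c^2}$$
is non-decreasing on this interval. By Lemma 2, the function $Y:=\bigl(1-\frac{\log L}{2c}\bigr)^+$ satisfies $Y^2\le\Phi(L)$. Also,
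$$\rho-\prod_iL_i\le c-\sum_i\log L_i\le c\,\Bigl(1-2\sum_i(1-Y_i)\Bigr).$$
Multiplying by $\varphi$ and applying Lemma 1 gives (8). ∎

**Remark 1.** Part a) makes no assumption on the test, so it bounds $\mathbb E[(\rho-\prod_iL_i)^+]$. The segment in Step 2 stops at $t=\sqrt\rho$ because the condition in (11) can fail before $t=\rho$. Step 3 covers the remaining distance by convexity.

## IV. Tight $f$-Divergence Inequalities for Product Measures

To apply Theorem 1, we associate an admissible function with each Bernoulli pair. Let $f\in\mathcal C_1$ and $0<v<u<1$, with $d_f(u\|v)>0$. Put $s_1:=v/u$ and $s_2:=(1-v)/(1-u)$, and define
$$B(s):=f^*(s)-f^*(s_2)-(f^*)'(s_2)(s-s_2),\qquad
\Phi(x):=\frac{B(s_1x)}{B(s_1)},\qquad\rho:=1-\frac1{\Phi'(1)}.\tag{13}$$

**Lemma 4.** *The function $\Phi$ in (13) is $\rho$-admissible, and $x^2\Phi''(x)$ is non-increasing. If $f\in\mathcal C_2$, then $x^3\Phi''(x)$ is non-increasing. Furthermore, $\partial_vd_f(u\|v)<0$ and*
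$$\partial_ud_f(u\|v)=-\frac{v\rho}u\,\partial_vd_f(u\|v).\tag{14}$$
*If $D_f(P\|Q)<\infty$, then $L:=\frac uv\cdot\frac qp$ is positive $P$-almost surely, and*
$$\mathbb E[L]\le\frac uv,\qquad\mathbb E[\Phi(L)]\le u+\frac{D_f(P\|Q)-d_f(u\|v)}{B(s_1)}.\tag{15}$$

*Proof.* The function $B$ is convex and non-negative, and $B(s_2)=0$. We have
$$d_f(u\|v)=uf^*(s_1)+(1-u)f^*(s_2)>0,$$
so $f^*$ is not affine on $[s_1,s_2]$. Hence $B(s_1)>0$ and $B'(s_1)<0$, which proves admissibility. The monotonicity claims follow from $B''(s)=s^{-3}f''(1/s)$.

Differentiation gives $\partial_vd_f=B'(s_1)$ and $\partial_ud_f=B(s_1)-s_1B'(s_1)$, which yields (14).

Positivity of $L$ follows from $P\ll Q$, and $\mathbb E[q/p]\le1$ gives the first part of (15). With $b_0:=f^*(s_2)+(f^*)'(s_2)(1-s_2)$, we have
$$d_f(u\|v)=uB(s_1)+b_0,\qquad
D_f(P\|Q)=\mathbb E\Bigl[B\Bigl(\frac qp\Bigr)\Bigr]+Q(p=0)\lim_{s\to\infty}\frac{B(s)}s+b_0.$$
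The limit is non-negative, so subtracting these identities gives the second part. ∎

The following theorem is the main result of the paper.

**Theorem 2.** *Let $f\in\mathcal C_1$, $n\ge1$, $\delta>0$ and $\gamma\ge1$. Then*
$$\max_{D_f(P\|Q)\le\delta}E_\gamma(Q^n\|P^n)=\max_{d_f(u\|v)\le\delta}\bigl\{1-v^n-\gamma(1-u^n)\bigr\},\tag{16}$$
*where the left side ranges over pairs on all measurable spaces. In particular,*
$$\max_{D_f(P\|Q)\le\delta}\tfrac12|P^n-Q^n|=\max_{d_f(u\|v)\le\delta}(u^n-v^n).\tag{17}$$

*Proof.* Denote the right side of (16) by $M_f(\delta)$. It is attained at some $(u,v)$, since the feasible set is compact. The corresponding Bernoulli pair and the test $\varphi=1\{X_1=\dots=X_n=1\}$ achieve this value in (1). It remains to prove the upper bound for a given pair with $D_f(P\|Q)\le\delta$.

We first assume that $tf''(t)$ is bounded away from zero, so that $f'(0^+)=-\infty$. The maximizer then satisfies $0<v<u<1$, for the following reasons.

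- The points $(1,v')$ with $v'<1$ close to 1 are feasible, so $M_f(\delta)>0$. Since $\gamma\ge1$, this forces $v<u$.
- We have $v>0$, because $d_f(u\|0)=\infty$ for $u>0$.
- Suppose that $u=1$, and move to $(1-\epsilon,v-K\epsilon)$ with a fixed $K>\gamma v^{1-n}$. The objective increases for small $\epsilon>0$. Along this path $\partial_ud_f\to+\infty$ as $\epsilon\downarrow0$. Meanwhile $\partial_vd_f$ stays bounded, because $f(t)-tf'(t)$ has the bounded derivative $-tf''(t)$ near 0. Thus $d_f$ decreases, contradicting maximality.

The gradient of the objective is non-zero at $(u,v)$. Hence $d_f(u\|v)=\delta$, and this gradient is parallel to that of $d_f$. By (14), the number $\rho$ in (13) satisfies
$$\rho=\gamma\,(u/v)^n.$$
By (15), $(\mathbb E[L])^n\le\rho$ and $\mathbb E[\Phi(L)]\le u$. For every test $\varphi$, we therefore get
$$\begin{aligned}
\gamma P^n[\varphi]-Q^n[\varphi]&\le\Bigl(\frac vu\Bigr)^n\,\mathbb E\Bigl[\varphi\Bigl(\rho-\prod_iL_i\Bigr)\Bigr]\\
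&\le(\rho-1)\,v^n\\
&=\gamma u^n-v^n,
\end{aligned}$$
where the first inequality discards the part of $Q^n$ that is singular to $P^n$, and the second is Theorem 1a). In view of (1), this is the required bound.

For a general $f\in\mathcal C_1$, let $f_\eta(t):=f(t)+\eta\,t\log t$ and $\delta_\eta:=\delta+\eta D(P\|Q)<\infty$, with $\eta>0$. The case already proved gives
$$E_\gamma(Q^n\|P^n)\le M_{f_\eta}(\delta_\eta)\le M_f(\delta_\eta).$$
As $\eta\downarrow0$, the compact sets $\{d_f\le\delta_\eta\}$ decrease to $\{d_f\le\delta\}$, so $M_f(\delta_\eta)\to M_f(\delta)$. ∎

For the relative entropy, the solution can be written explicitly. For $\kappa>0$, let
$$\rho_\kappa:=\frac\kappa{1-e^{-\kappa}}\in(1,e^\kappa).$$

**Corollary 1.** *For all $P$, $Q$, $n\ge1$ and $\kappa>0$,*
$$\tfrac12|P^n-Q^n|\le\Bigl(1-\frac1{\rho_\kappa}\Bigr)\left(1+\frac{D(P\|Q)-\frac1n\log\rho_\kappa+e^{-\kappa}\bigl(\rho_\kappa^{1/n}-1\bigr)}{\kappa-1+e^{-\kappa}}\right)^{n}.\tag{18}$$
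*The largest total variation distance at a given finite, positive relative entropy is traced by the curve*
$$D(P\|Q)=\frac{\log\rho_\kappa}n-\kappa(1-u_\kappa),\qquad
\tfrac12|P^n-Q^n|=\Bigl(1-\frac1{\rho_\kappa}\Bigr)u_\kappa^n,\tag{19}$$
*where $\kappa>0$ and $u_\kappa:=1-(\rho_\kappa^{1/n}-1)/(e^\kappa-1)$.*

*Proof.* We may assume that $D(P\|Q)<\infty$. Inequality (18) follows from Theorem 1a) with
$$\rho=\rho_\kappa,\qquad L=\rho_\kappa^{1/n}\,\frac qp,\qquad
\Phi(x)=\frac{xe^{-\kappa}-1+\kappa-\log x}{\kappa-1+e^{-\kappa}},$$
for which $x^2\Phi''(x)$ is constant.

Now take the Bernoulli pair with $u=u_\kappa$ and $v=u\rho_\kappa^{-1/n}$. It satisfies $\frac{1-v}{1-u}=e^\kappa\frac vu$, so $d(u\|v)$ is the first expression in (19). At this value, the right side of (18) equals $(1-1/\rho_\kappa)u^n=u^n-v^n$, and equality holds. Finally, the first expression in (19) is continuous in $\kappa$, and its limits at $0$ and $\infty$ are $0$ and $\infty$. ∎

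**Remark 2.** For $n=1$, (19) is the curve of Fedotov, Harremoës and Topsøe [5]. For every $n$, it gives the best constant in
$$\tfrac14|P^n-Q^n|^2\le c_n\,nD(P\|Q)$$
as a supremum over the single variable $\kappa$. Pinsker's constant is $c_1=\frac12$, and numerical evaluation gives $c_2\approx0.449$.

**Corollary 2.** *Let $P$ and $Q$ be the laws of two Poisson processes with finite intensity measures. For all $\kappa>0$,*
$$\tfrac12|P-Q|\le\Bigl(1-\frac1{\rho_\kappa}\Bigr)\exp\left(\frac{D(P\|Q)-(1-e^{-\kappa})\log\rho_\kappa}{\kappa-1+e^{-\kappa}}\right).\tag{20}$$
*At every finite, positive value of the relative entropy, equality holds for some $\kappa$ and some pair of Poisson distributions.*

*Proof.* Each process is a superposition of $n$ independent copies with intensity divided by $n$. The relative entropy for one copy is $D(P\|Q)/n$. Apply (18) and the data processing inequality, and let $n\to\infty$.

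For equality, take Poisson distributions with means $\lambda=\log\rho_\kappa/(e^\kappa-1)$ and $\mu=\lambda e^\kappa$. Their relative entropy is $\log\rho_\kappa-\kappa\lambda$, which takes every positive value as $\kappa$ varies. The right side of (20) then equals $e^{-\lambda}-e^{-\mu}$, the difference between the probabilities of a zero count. ∎

### Bayesian Binary Hypothesis Testing

Theorem 2 gives the smallest Bayesian error probability that is compatible with a given divergence per observation.

**Corollary 3.** *Let $f\in\mathcal C_1$, $n\ge1$, $\delta>0$ and $\omega\in[\frac12,1)$. Then*
$$\min_{D_f(P\|Q)\le\delta}\mathsf e_\omega(P^n,Q^n)=\min_{d_f(u\|v)\le\delta}\bigl\{\omega(1-u^n)+(1-\omega)v^n\bigr\}.\tag{21}$$
*Under the same constraint, the maximum of $\mathcal I_\omega(P^n\|Q^n)$ is $1-\omega$ minus this value.*

*Proof.* By (1) and (2), $\mathsf e_\omega(P^n,Q^n)=(1-\omega)\bigl(1-E_\gamma(Q^n\|P^n)\bigr)$ with $\gamma=\omega/(1-\omega)\ge1$. Apply (16). ∎

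**Remark 3.** The restriction on $\omega$ cannot be removed. Consider the relative entropy with $n\ge2$, a fixed $\omega<\frac12$, and $\delta\downarrow0$.

The expression on the right side of (21) is below $\omega$ only if $u/v>(\frac{1-\omega}\omega)^{1/n}>1$. Since $d(u\|v)\ge u\log\frac uv-u+v$, this forces $u=O(\delta)$. The right side of (21) is thus $\omega-O(\delta^n)$. However, take $u/v=2(1-\omega)/\omega$ with $u$ a small multiple of $\delta$. The first observation alone then gives error probability $\omega-\omega u/2$.

We do not determine the optimum for $\omega<\frac12$, nor for Hellinger divergences of order below 1.

**Example 1.** Suppose that two equiprobable Poisson processes are to be distinguished with error probability at most $\frac14$. Numerical evaluation gives the following necessary values of $D(P\|Q)$.

| Inequality | Required relative entropy (nats) |
|---|---|
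| Bretagnolle–Huber [3] | 0.288 |
| Pinsker | 0.500 |
| Best bound for arbitrary pairs [5] | 0.532 |
| Corollary 2 (attained) | 0.581 |

The best constant in Pinsker's inequality for Poisson processes is numerically about $0.431$, in place of $\frac12$.

## V. Neyman–Pearson Testing

For the smaller class $\mathcal C_2$, the two error probabilities can be prescribed separately. This class covers the chi-squared divergence and the Rényi divergences of finite order at least 2.

**Theorem 3.** *Let $f\in\mathcal C_2$. If a test satisfies $a:=P^n[\varphi]\ge\frac12$ and $b:=Q^n[\varphi]\le a$, then*
$$D_f(P\|Q)\ge d_f\bigl(a^{1/n}\,\|\,b^{1/n}\bigr).\tag{22}$$
*For every such $(a,b)$, equality is attained by a Bernoulli pair. If $n\ge2$ and $f''(1)>0$, then for each $a\in(0,\frac12)$ there are a pair and a test, with $b<a$, for which (22) fails.*

*Proof.* Let $u:=a^{1/n}$ and $v:=b^{1/n}$. Equality is attained by the Bernoulli pair with parameters $u,v$ and the test $1\{X_1=\dots=X_n=1\}$.

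Suppose that $D_f(P\|Q)<d_f(u\|v)$. Then $v<u$. Also $P\ll Q$, so $v>0$. We may assume that $u<1$, since otherwise we can multiply $\varphi$ by a constant slightly below 1 and use lower semicontinuity. With the notation of Lemma 4, (15) gives $\mathbb E[\Phi(L)]<u$. Theorem 1b) now yields
$$(\rho-1)\,a=\rho a-\Bigl(\frac uv\Bigr)^nb\le\mathbb E\Bigl[\varphi\Bigl(\rho-\prod_iL_i\Bigr)\Bigr]<(\rho-1)\,u^n,$$
which contradicts $a=u^n$.

For the last claim, fix $a\in(0,\frac12)$ and let $b\uparrow a$. Taylor's formula gives
$$d_f\bigl(a^{1/n}\|b^{1/n}\bigr)\sim\frac{f''(1)\,(a-b)^2}{2n^2J(a)}.$$
Consider instead the Bernoulli pair with parameters $(1-a)^{1/n}$ and $(1-b)^{1/n}$, and the test that accepts $P$ when some observation is 0. It has the same $(a,b)$. Its divergence satisfies the same asymptotic formula with $J(1-a)$ in place of $J(a)$, and is therefore eventually smaller, by (3). ∎

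## Appendix: Proof of Lemma 3

1) *Proof of (6).* Define $g$ on $(0,\Lambda(r)]$ by $g(\Lambda(z)):=((r-z)/k)^2$. Since $\Lambda'(1)=2(1+r)$ and $c=k(1+r)$, we have $g(1)=1$, $g'(1)=-1/c$ and $g(\Lambda(r))=0$.

Put $x=\Lambda(z)$ and $w=z/r\in(0,1]$. Then $x\,\frac{\mathrm dw}{\mathrm dx}=\frac{w^2}{2(1+w)}$, and differentiating twice gives
$$xg'(x)=-\frac{r^2}{k^2}\cdot\frac{w^2(1-w)}{1+w},\qquad
x^2g''(x)=\frac{r^2}{k^2}\cdot\frac{w^2}{(1+w)^3}.$$
The last expression increases on $0<w\le1$. Lemma 2 yields (6), and also
$$c\,\Phi''(1)\ge c\,g''(1)=\frac{r^3}{k(1+r)^2}.\tag{23}$$

2) *Choice of $\beta$.* Let $A:=\rho^{1/n}$, so that $1<A\le1+k$. Define
$$H(y):=e^y-A\Bigl(1-\frac y{2r}\Bigr)^2.$$
Since $1/z=1-h(z)/(2r)$, we have
$$z^2H(h(z))=\Lambda(z)-A.\tag{24}$$
Clearly $H(0)<0$. At $y=k/n$,
$$y-2\log\Bigl(1-\frac y{2r}\Bigr)\ge y\Bigl(1+\frac1r\Bigr)=\frac{r-1/r}n\ge\frac{2\log r}n=\log A,$$
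so $H(k/n)\ge0$. Hence $H$ has a zero $y_0\in(0,k/n]$. Set
$$\beta:=H'(y_0)=e^{y_0}\Bigl(1+\frac2{2r-y_0}\Bigr)\ge1+\frac1r.$$
Let $S(z)$ denote the left side of (7). Since $y_0\le k/n$, it suffices to prove
$$S(z)\ge A+\beta z^2\bigl(h(z)-y_0\bigr).\tag{25}$$

3) *The case $z\ge\frac12$.* Let $\psi(t):=e^t-1-t$. We use the bound
$$\psi(t)\ge\frac{t^2}{2+(-t)^+},$$
which for $t<0$ is the elementary inequality $e^t\ge(2+t)/(2-t)$.

Take $t:=h(z)-y_0$, so that $t\ge-2r-y_0$. Because $y_0\le k/2$,
$$2+(-t)^+\le4+\tfrac52k\le\bigl(2+\tfrac32k\bigr)^2\le(2r-y_0)^2.$$
It follows that
$$H(y_0+t)-\beta t=e^{y_0}\left(\psi(t)-\frac{t^2}{(2r-y_0)^2}\right)\ge0.$$
By (24), $\Lambda(z)\ge A+\beta z^2t$. Since $S(z)\ge\Lambda(z)$ by (6), this proves (25).

4) *The case $z<\frac12$.* Let $\xi:=1-z\in(\frac12,1)$. Since $h(z)<0$, the right side of (25) is at most
$$1+k+\Bigl(1+\frac1r\Bigr)z^2h(z)=1+k-2(1+r)\,\xi(1-\xi).\tag{26}$$

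For $x\le1$ we have $\Phi''(x)\ge\Phi''(1)/x^2$. Integrating twice gives
$$x+c\,\Phi(x)\ge1+c+c\,\Phi''(1)\,(x-1-\log x).$$
At $x=\Lambda(z)$,
$$x-1-\log x\ge-1-2\log(1-\xi)+\frac{2r\xi}{1-\xi}\ge8r\xi^2,$$
because $2\log2>1$ and $\xi(1-\xi)\le\frac14$. Together with (23), these bounds yield
$$S(z)\ge1-2(1+r)\,\xi-\frac{1+r}k\,\xi^2+\frac{8r^4}{k(1+r)^2}\,\xi^2.\tag{27}$$

Since $k\le4k\xi^2$, the right side of (27) exceeds (26) by at least
$$\frac{\xi^2}k\left(\frac{8r^4}{(1+r)^2}-(1+r)(2r-1)-4(r-1)^2\right)
=\xi^2\,\frac{r(2r^2-3r+2)+3}{(1+r)^2}>0.$$
This proves (25) in the remaining case. ∎
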